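# Hysteresis methods for a family of maximal monotone operators: strong convergence without shrinking sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a correction step, independent of the operators, which makes unrestricted products of resolvents converge strongly. It uses no anchor point and stores no half-spaces. Instead it keeps auxiliary vectors, whose number may tend to infinity arbitrarily slowly. Under the hypotheses of Kimura's shrinking projection theorem for countably many maximal monotone operators, the corrected sequence converges strongly to some common zero. An explicit form of the step, made of convex combinations, works in every uniformly convex Banach space for countably many nonexpansive mappings with a common fixed point, each used infinitely often. In Hilbert spaces, the version with infinitely many auxiliary vectors is stationary and nonexpansive, and for resolvents it retains linear convergence under an error bound. For finitely many resolvents on $\ell^2$, one auxiliary vector suffices. For countably many, no finite-dimensional nonexpansive lifting suffices, even in the plane. We give applications to the stochastic proximal point method and to equilibrium problems.

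*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 47J40.

*Keywords:* Monotone operator, resolvent, unrestricted product, strong convergence, play operator.

## 1. Introduction

Let $E$ be a real Banach space. An operator $A:E\rightrightarrows E^*$ is monotone if $\langle x-y,x^*-y^*\rangle\ge0$ for all $x^*\in Ax$ and $y^*\in Ay$. Convex feasibility problems and systems of equilibrium problems ask for a common zero of a family of such operators. The simplest approach is to apply their resolvents one after another, in whatever order they become available. This does not give strong convergence, even for linear problems.

**Theorem 1.1** (Amemiya–Ando [2]; Kopecká, Müller and Paszkiewicz [15, 16]). *Successive orthogonal projections onto finitely many closed subspaces of a Hilbert space converge weakly in every order. In an infinite-dimensional Hilbert space there are three closed subspaces, a starting point and an order for which they do not converge in norm.*

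Strong convergence can also fail for the resolvents of a single nonlinear operator [11], and Cesàro averaging does not restore it for alternating projections [6]. Positive results restrict the order or the geometry of the sets; see [5, 10] for recent ones.

The established remedies tie the iteration to an anchor point. Halpern's method, with coefficients chosen in advance, cannot handle arbitrary orders, because a long run of the identity mapping carries the iterate back towards the anchor. For the two-half-space method of Haugazeau, see [4, 9]; the usual convergence theorems for it restrict the gaps in the order. Kimura obtained a theorem with arbitrary gaps by means of the shrinking projection method of Takahashi, Takeuchi and Kubota [22]. His hypotheses are the following; the notation is recalled in Section 2.

**(K)** The space $E$ is strictly convex and reflexive, has the Kadec–Klee property, and its norm is Fréchet differentiable. The family $\{A_j:j\in I\}$ of maximal monotone operators is countable, and $Z=\bigcap_jA_j^{-1}0$ is nonempty. The numbers $\alpha_n\in[0,1]$, $\rho_n>0$ and the order $i:\mathbb N\to I$ are such that each $j\in I$ admits $n_1<n_2<\cdots$ with $i(n_l)=j$, $\lim_l\alpha_{n_l}<1$ and $\inf_l\rho_{n_l}>0$.

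**Theorem 1.2** (Kimura [13]). *Assume* (K). *Take $x,x_1\in E$, put $C_1=E$, and let*
$$y_n=J^*\big(\alpha_nJx_n+(1-\alpha_n)J(J+\rho_nA_{i(n)})^{-1}Jx_n\big),\tag{1.1}$$
$$C_{n+1}=\{u\in C_n:\phi(u,y_n)\le\phi(u,x_n)\},\qquad x_{n+1}=P_{C_{n+1}}x.$$
*Then $x_n\to P_Zx$ in norm.*

The $n$th step projects onto an intersection of $n$ half-spaces. Moreover, a half-space computed from an inexact resolvent may exclude every solution, and it is never discarded. We ask whether strong convergence in arbitrary order requires an anchor and accumulated constraints at all. Our starting point is a case in which it does not.

**Theorem 1.3** (Moreau [18]). *If the fixed point set of a nonexpansive mapping $T$ of a Hilbert space has an interior point, then every orbit $\{T^nx\}$ converges in norm.*

We supply the missing interior by adding variables. We attach to the iterate auxiliary vectors $v_1,v_2,\dots$, and require only that $v_k$ stay within distance $r_k$ of it, where $r_k\to0$. The enlarged solution set contains a ball in each variable $v_k$. Hence each $v_k$ converges, and this forces the iterates to form a Cauchy sequence. We obtain the following results.

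- Under (K), the shrinking sets can be replaced by one fixed convex set in a sequence space over $E$, independent of the operators (Theorem 3.1).
- In every uniformly convex space, an explicit correction gives strong convergence for countably many nonexpansive mappings with a common fixed point, each used infinitely often. Summable errors are allowed (Theorem 3.3). No differentiability of the norm is needed, in contrast with the classical theorems on the Mann and Halpern iterations of a single mapping [19, 20].
- In Hilbert spaces, the correction lifts each nonexpansive mapping to another one, in such a way that all products of the lifted mappings converge in norm whenever there is a common fixed point (Theorem 4.1). Theorems 4.2 and 4.3 show that the memory needed for a lifting differs between finite and countable families.
- Under the standard step size, maximality and moment assumptions, the corrected stochastic proximal point method in a separable Hilbert space converges strongly almost surely (Theorem 5.1). Without the correction, the known general conclusion is weak convergence of averages [7].

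Unlike Theorem 1.2, these results do not identify the limit as the solution nearest to a prescribed point.

The motion of each auxiliary vector is the play operator of hysteresis theory, whose energy inequality is classical [17]. Dry friction was used by Adly and Attouch [1] to obtain trajectories of finite length converging to approximate critical points. Here infinitely many thresholds act together, and the limit is an exact solution. To our knowledge, this use of play operators is new.

## 2. Preliminaries

Let $E$ be strictly convex, reflexive and smooth. We write $J$ for its normalized duality mapping, $J^*=J^{-1}$ for that of $E^*$, and $P_C$ for the metric projection onto a nonempty closed convex set $C$. If $E$ is as in (K), then $J$ and $J^*$ are norm-to-norm continuous and $E^*$ has the Kadec–Klee property; see [13, 21]. This property means that weak convergence together with convergence of the norms to the norm of the limit implies strong convergence.

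Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2 .$$
The function $\phi(\cdot,y)$ has a unique minimizer $\Pi_Cy$ on $C$, called the generalized projection, and
$$\phi(q,\Pi_Cy)+\phi(\Pi_Cy,y)\le\phi(q,y)\qquad(q\in C);\tag{2.1}$$
see [12]. If $A$ is maximal monotone, $\rho>0$ and $0\in Az$, then $\phi(z,(J+\rho A)^{-1}Jx)\le\phi(z,x)$ for all $x$; see [14].

The fixed point set of a mapping $T$ is denoted by $F(T)$. A mapping $T$ of a Hilbert space is firmly nonexpansive if
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2$$
for all $x,y$. Resolvents of maximal monotone operators, $P_C$ and $\mathrm{Id}-P_C$ have this property.

**Theorem 2.1** (Xu [23]). *Let $X$ be a uniformly convex Banach space and $s>0$. There is a strictly increasing $g:[0,\infty[\,\to[0,\infty[$ with $g(0)=0$ such that*
$$\|\lambda u+(1-\lambda)v\|^2\le\lambda\|u\|^2+(1-\lambda)\|v\|^2-\lambda(1-\lambda)g(\|u-v\|)$$
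*whenever $\|u\|,\|v\|\le s$ and $\lambda\in[0,1]$.*

The next lemma isolates two steps of Kimura's proof of Theorem 1.2.

**Lemma 2.2.** *Assume* (K). *Let $\{x_n\}\subset E$ be arbitrary and define $y_n$ by* (1.1).

(a) *$\phi(z,y_n)\le\phi(z,x_n)$ for all $z\in Z$.*

(b) *If $x_n\to x_0$ and $\phi(x_0,y_n)\to0$, then $x_0\in Z$.*

*Proof.* Put $s_n=(J+\rho_nA_{i(n)})^{-1}Jx_n$. Part (a) follows from $\phi(z,s_n)\le\phi(z,x_n)$ and the convexity of $u^*\mapsto\phi(z,J^*u^*)$.

In (b) we have $\|Jy_n\|\to\|x_0\|$ and $\langle x_0,Jy_n\rangle\to\|x_0\|^2$. By smoothness, $Jx_0$ is the only weak cluster point of $\{Jy_n\}$. The Kadec–Klee property of $E^*$ gives $Jy_n\to Jx_0$. Also $Jx_n\to Jx_0$, so
$$(1-\alpha_n)(Js_n-Jx_n)=Jy_n-Jx_n\to0 .$$
Fix $j$ and take $\{n_l\}$ as in (K). Then $Js_{n_l}\to Jx_0$, and hence $s_{n_l}\to x_0$. The elements $(Jx_{n_l}-Js_{n_l})/\rho_{n_l}$ of $A_js_{n_l}$ tend to $0$. The graph of $A_j$ is closed, so $0\in A_jx_0$. □

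Throughout the paper we fix weights and radii satisfying
$$w_k>0,\qquad\sum_{k=1}^\infty w_k\le\frac12,\qquad r_k>0,\qquad r_k\to0 .$$
One may take $w_k=1/(2k(k+1))$ and $r_k=2^{-k}$. We also fix a nondecreasing sequence $m_n\in\mathbb N\cup\{\infty\}$ tending to $\infty$. It is the number of auxiliary vectors in use at step $n$. It may grow arbitrarily slowly, or be identically $\infty$. None of these choices depends on the operators or on their order.

Let $\hat E$ be the space of sequences $u=(u_0,u_1,\dots)$ in $E$ with
$$\|u\|^2=\|u_0\|^2+\sum_{k\ge1}w_k\|u_k\|^2<\infty .$$
As an $\ell^2$-sum of copies of $E$, it is strictly convex, reflexive and smooth. Its function $\phi$ is
$$\hat\phi(u,u')=\phi(u_0,u_0')+\sum_{k\ge1}w_k\phi(u_k,u_k').$$
We often write $u=(x,v)$, where $x=u_0$ and $v=(u_k)_{k\ge1}$. Define the closed convex sets
$$G_m=\{u\in\hat E:\|u_k-u_0\|\le r_k\text{ for all }k\in\mathbb N\text{ with }k\le m\},\qquad G=G_\infty .$$

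## 3. The main results

We first treat the setting of Theorem 1.2.

**Theorem 3.1.** *Assume* (K). *Let $x_1\in E$ and $v_{1,k}=x_1$ for all $k$. Given $x_n$ and $v_n=(v_{n,k})_{k\ge1}$, define $y_n$ by* (1.1) *and put*
$$(x_{n+1},v_{n+1})=\Pi_{G_{m_n}}(y_n,v_n).$$
*Then $\{x_n\}$ converges strongly to a point of $Z$.*

If $m_n\equiv\infty$, every step uses the same set $G$. If $m_n$ is finite, the coordinates with $k>m_n$ remain equal to $x_1$, and the step is a convex problem with $m_n$ constraints.

*Proof.* Fix $z\in Z$ and write $u_n=(x_n,v_n)$. Let $q\in G$ satisfy $q_0=z$. Since $G\subset G_{m_n}$, inequality (2.1) and Lemma 2.2(a) give
$$\hat\phi(q,u_{n+1})+\phi(x_{n+1},y_n)\le\hat\phi(q,(y_n,v_n))\le\hat\phi(q,u_n).\tag{3.1}$$
Put $L_n=\hat\phi((z,z,\dots),u_n)$. By (3.1), $\{L_n\}$ is nonincreasing and $\phi(x_{n+1},y_n)\to0$. Since $\phi(z,y_n)\le L_1$, the sequence $\{y_n\}$ is bounded.

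Fix $k\ge1$ and $e\in E$ with $\|e\|\le r_k$. Let $q$ have $k$th coordinate $z+e$ and all other coordinates $z$. Then $q\in G$ and
$$\hat\phi(q,u_n)=L_n-2w_k\langle e,Jv_{n,k}\rangle+w_k(\|z+e\|^2-\|z\|^2).$$
Thus (3.1) yields $2w_k\langle e,Jv_{n,k}-Jv_{n+1,k}\rangle\le L_n-L_{n+1}$. Taking the supremum over $e$, we obtain
$$2w_kr_k\|Jv_{n+1,k}-Jv_{n,k}\|\le L_n-L_{n+1}.$$
The right side is summable in $n$, so $\{Jv_{n,k}\}_n$ converges in norm. By continuity of $J^*$, so does $\{v_{n,k}\}_n$.

For all large $n$ we have $\|x_n-v_{n,k}\|\le r_k$. Hence
$$\limsup_{n,l\to\infty}\|x_n-x_l\|\le2r_k .$$
This holds for every $k$, so $\{x_n\}$ converges to some $x_0$. Finally,
$$\phi(x_0,y_n)\le\phi(x_{n+1},y_n)+\big|\|x_0\|^2-\|x_{n+1}\|^2\big|+2\|x_0-x_{n+1}\|\|y_n\|\to0,$$
and Lemma 2.2(b) shows that $x_0\in Z$. □

Under uniform convexity, the projection can be replaced by a formula. In a Banach space $X$, start with $v_{1,k}=x_1$ for all $k$. Given $y_n$, define the *hysteresis step* by
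$$
\begin{aligned}
t_{n,k}&=\begin{cases}1-r_k/\|y_n-v_{n,k}\|&\text{if }k\le m_n\text{ and }\|y_n-v_{n,k}\|>r_k,\\0&\text{otherwise},\end{cases}\\
v_{n+1,k}&=v_{n,k}+t_{n,k}(y_n-v_{n,k}),\\
x_{n+1}&=y_n-\sum_{k\ge1}w_k(v_{n+1,k}-v_{n,k}).
\end{aligned}\tag{H}
$$
Each auxiliary vector in use is dragged until it is within $r_k$ of $y_n$, and the iterate recoils by the weighted sum of these displacements. By induction, $v_{n+1,k}$ and $x_{n+1}$ lie in the convex hull of $x_1,y_1,\dots,y_n$, and the series converges absolutely.

**Lemma 3.2.** *Let $X$ be uniformly convex. Let $V:X\to[0,\infty[$ have the form $V(u)=\|u-c\|^2+a(u)$, where $c\in X$ and $a$ is continuous and affine. Suppose that $\{x_n\}$ and $\{y_n\}$ satisfy* (H) *and*
$$V(y_n)\le V(x_n)+\gamma_n(1+V(x_n)),$$
*where $\gamma_n\ge0$ and $\sum_n\gamma_n<\infty$. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the same point.*

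*Proof.* Put $L_n=V(x_n)+\sum_kw_kV(v_{n,k})$. For fixed $n$, write $\lambda_k=w_kt_{n,k}$ and $\lambda_0=1-\sum_{k\ge1}\lambda_k\ge1/2$. Then
$$x_{n+1}=\lambda_0y_n+\sum_{k\ge1}\lambda_kv_{n,k}.$$
By convexity,
$$\Delta_n:=\lambda_0V(y_n)+\sum_{k\ge1}\lambda_kV(v_{n,k})-V(x_{n+1})\ge0$$
and
$$w_kV(v_{n+1,k})\le(w_k-\lambda_k)V(v_{n,k})+\lambda_kV(y_n).$$
Summing over $k$ and using the definition of $\Delta_n$, we get
$$L_{n+1}+\Delta_n\le V(y_n)+\sum_kw_kV(v_{n,k})\le L_n+\gamma_n(1+L_n).$$
It follows that $1+L_n\le(1+L_1)\prod_l(1+\gamma_l)$ and that $\sum_n\Delta_n<\infty$. Since $V$ is coercive, all the points $x_n,y_n,v_{n,k}$ lie in a ball with center $c$ and some radius $s$. Let $g$ be given by Theorem 2.1 for this $s$.

Fix $k$. In the convex combination defining $x_{n+1}$, first combine $y_n$ with $v_{n,k}$ and apply Theorem 2.1 to this pair. Then apply Jensen's inequality to the resulting combination. Since $t_{n,k}>0$ implies $\|y_n-v_{n,k}\|>r_k$, this gives
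$$\Delta_n\ge\frac{\lambda_0\lambda_k}{\lambda_0+\lambda_k}\,g(\|y_n-v_{n,k}\|)\ge\frac12w_k\,g(r_k)\,t_{n,k}.$$
Hence $\sum_nt_{n,k}<\infty$. As $\|v_{n+1,k}-v_{n,k}\|\le2s\,t_{n,k}$, the sequence $\{v_{n,k}\}_n$ converges.

When $m_n\ge k$ we have $\|y_n-v_{n+1,k}\|\le r_k$. Therefore $\limsup_{n,l}\|y_n-y_l\|\le2r_k$ for every $k$, and $\{y_n\}$ converges. By dominated convergence,
$$\|x_{n+1}-y_n\|\le2s\sum_kw_kt_{n,k}\to0 .\qquad\square$$

The step (H) does not involve $V$. We may therefore let $V$ measure the distance to an unknown solution.

**Theorem 3.3.** *Let $C$ be a closed convex subset of a uniformly convex Banach space, and let $\{T_j:j\in I\}$ be a countable family of continuous mappings of $C$ into itself. Suppose that some $z\in C$ satisfies*
$$\|T_ju-z\|\le\|u-z\|\qquad(u\in C,\ j\in I),$$
*as is the case for nonexpansive mappings with a common fixed point. Let $i:\mathbb N\to I$ take every value infinitely often. Starting from $x_1\in C$, choose $y_n\in C$ and define $x_{n+1}$ by* (H). *If*
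$$\sum_n\|y_n-T_{i(n)}x_n\|<\infty,$$
*then $\{x_n\}$ converges strongly to a common fixed point of the family.*

*Proof.* The iterates stay in $C$ by convexity. Put $V(u)=\|u-z\|^2$ and $\varepsilon_n=\|y_n-T_{i(n)}x_n\|$. Then
$$V(y_n)\le(\|x_n-z\|+\varepsilon_n)^2\le V(x_n)+(\varepsilon_n+\varepsilon_n^2)(1+V(x_n)).$$
By Lemma 3.2, the sequences $\{x_n\}$, $\{y_n\}$ and $\{T_{i(n)}x_n\}$ have a common limit $x_0\in C$. Letting $n\to\infty$ through the indices with $i(n)=j$ gives $T_jx_0=x_0$. □

Some convexity of the norm is necessary here. Suppose that the unit sphere contains a segment $[a,b]$ with $a\ne b$, and let $\ell$ be a functional of norm one with $\ell(a)=\ell(b)=1$. The nonexpansive mappings $u\mapsto\ell(u)a$ and $u\mapsto\ell(u)b$ have $0$ as their only common fixed point. A scheme which starts at $a$ and uses only these mappings and affine combinations never leaves the hyperplane $\{\ell=1\}$.

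Applying (H) in the dual space gives an explicit counterpart of Theorem 3.1. It covers $L^p$ for $1<p<\infty$.

**Theorem 3.4.** *Assume* (K), *and suppose that $E$ is uniformly smooth. Let $x_1\in E$. Define $y_n$ by* (1.1), *and obtain $Jx_{n+1}$ from $Jy_n$ by the step* (H) *in $E^*$, with all auxiliary vectors initially equal to $Jx_1$. Then $\{x_n\}$ converges strongly to a point of $Z$.*

*Proof.* The space $E^*$ is uniformly convex. For $z\in Z$, put
$$V(u^*)=\phi(z,J^*u^*)=\|u^*\|^2-2\langle z,u^*\rangle+\|z\|^2 .$$
By Lemmas 2.2(a) and 3.2, $\{Jx_n\}$ and $\{Jy_n\}$ converge strongly to a common limit $Jx_0$. Hence $x_n\to x_0$ and $\phi(x_0,y_n)\to0$. Lemma 2.2(b) completes the proof. □

## 4. The case of Hilbert spaces

Let $H$ be a Hilbert space. The formulas (H) make sense for any initial point $(x_1,v_1)\in\hat H$. Put
$$d_{n,k}=v_{n+1,k}-v_{n,k},\qquad L_n(p)=\|x_n-p\|^2+\sum_kw_k\|v_{n,k}-p\|^2\quad(p\in H).$$
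Since $\langle d_{n,k},y_n-v_{n+1,k}\rangle=r_k\|d_{n,k}\|$, we have
$$\|v_{n+1,k}-p\|^2=\|v_{n,k}-p\|^2+2\langle d_{n,k},y_n-p\rangle-2r_k\|d_{n,k}\|-\|d_{n,k}\|^2 .$$
We also have
$$\|x_{n+1}-p\|^2=\|y_n-p\|^2-2\sum_kw_k\langle d_{n,k},y_n-p\rangle+\|x_{n+1}-y_n\|^2,$$
and the Cauchy–Schwarz inequality gives
$$\|x_{n+1}-y_n\|^2\le\frac12\sum_kw_k\|d_{n,k}\|^2.\tag{4.1}$$
The inner products cancel in the weighted sum, and we obtain
$$L_{n+1}(p)+\sum_kw_k\Big(2r_k\|d_{n,k}\|+\frac12\|d_{n,k}\|^2\Big)\le L_n(p)+\|y_n-p\|^2-\|x_n-p\|^2.\tag{4.2}$$

Now take $m_n\equiv\infty$. Then (H) reads $(x_{n+1},v_{n+1})=R(y_n,v_n)$ for one fixed mapping $R:\hat H\to\hat H$. For $T:H\to H$, define its *lifting* by
$$\hat T(x,v)=R(Tx,v).$$
One evaluation of $\hat T$ uses one evaluation of $T$. Part (b) below says that the liftings have the norm convergence property which fails in Theorem 1.1.

**Theorem 4.1.** (a) *If $T:H\to H$ is nonexpansive, then so is $\hat T$, and $F(\hat T)=\{u\in G:u_0\in F(T)\}$.*

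*For the remaining assertions, let $\{T_n\}$ be any sequence of nonexpansive mappings of $H$ with $Z=\bigcap_nF(T_n)\neq\emptyset$. Let $(x_{n+1},v_{n+1})=\hat T_n(x_n,v_n)$ and $y_n=T_nx_n$.*

(b) *For every initial point, $\{(x_n,v_n)\}$ converges in the norm of $\hat H$. The limit $x_0$ of $\{x_n\}$ is fixed by every mapping that occurs infinitely often in $\{T_n\}$.*

(c) *Suppose that $v_{1,k}=x_1$ for all $k$, and put $\delta=\operatorname{dist}(x_1,Z)$. If $n_0<\dots<n_N$ and $\|y_{n_l}-y_{n_{l-1}}\|\ge4r_k$ for $1\le l\le N$, then*
$$N\le\frac{3\delta^2}{8w_kr_k^2}.$$

(d) *With the initial point of* (c), *suppose that each $T_n$ is firmly nonexpansive and that $\operatorname{dist}(x_n,Z)\le\kappa\|x_n-T_nx_n\|$ for all $n$, where $\kappa\ge1$. Then*
$$\|x_n-x_0\|\le\sqrt6\,\delta\Big(1-\frac1{4\kappa^2}\Big)^{(n-1)/2}.$$

*Proof.* (a) Let $B_k$ be the closed ball with center $0$ and radius $r_k$, and put $d_k(u)=(\mathrm{Id}-P_{B_k})(u_0-u_k)$. Then
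$$(Ru)_0=u_0-\sum_kw_kd_k(u),\qquad(Ru)_k=u_k+d_k(u).$$
For $u,u'\in\hat H$, put $h=u-u'$ and $e_k=d_k(u)-d_k(u')$. Firm nonexpansiveness of $\mathrm{Id}-P_{B_k}$ gives $\langle e_k,h_0-h_k\rangle\ge\|e_k\|^2$. Therefore
$$
\begin{aligned}
\|Ru-Ru'\|^2&=\|h\|^2-2\sum_kw_k\langle e_k,h_0-h_k\rangle+\Big\|\sum_kw_ke_k\Big\|^2+\sum_kw_k\|e_k\|^2\\
&\le\|u-u'\|^2-\frac12\sum_kw_k\|e_k\|^2 .
\end{aligned}\tag{4.3}
$$
Thus $\hat T$ is nonexpansive. The equation $\hat T(x,v)=(x,v)$ holds exactly when all $d_k(Tx,v)$ vanish and $Tx=x$. This gives the formula for $F(\hat T)$.

(b) Take $p=z\in Z$ in (4.2) and sum over $n$. We get
$$2w_kr_k\sum_n\|d_{n,k}\|\le L_1(z),\qquad\sum_n\sum_kw_k\|d_{n,k}\|^2<\infty.\tag{4.4}$$
So each $\{v_{n,k}\}_n$ converges. Since $\|y_n-v_{n+1,k}\|\le r_k$, the sequence $\{y_n\}$ is Cauchy. By (4.1), $\{x_n\}$ has the same limit $x_0$. Moreover,
$$\|v_{n,k}\|\le\max\{\|v_{1,k}\|,\sup_l\|y_l\|\},$$
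so dominated convergence gives convergence in $\hat H$. If $T_n=T$ infinitely often, then $y_n=T_nx_n$ yields $Tx_0=x_0$.

(c) We have $\|v_{n_l+1,k}-v_{n_{l-1}+1,k}\|\ge2r_k$ for each $l$, so $\sum_n\|d_{n,k}\|\ge2Nr_k$. Apply (4.4) with $z=P_Zx_1$, for which $L_1(z)\le3\delta^2/2$.

(d) Let $\hat Z=\{q\in G:q_0\in Z\}$, and let $D_n$ be the distance from $(x_n,v_n)$ to $\hat Z$. For $q\in\hat Z$, firm nonexpansiveness and (4.3) give
$$\|(x_{n+1},v_{n+1})-q\|^2\le\|(x_n,v_n)-q\|^2-\beta_n,\tag{4.5}$$
where $\beta_n=\|x_n-y_n\|^2+\frac12\sum_kw_k\|d_{n,k}\|^2$. Hence $D_{n+1}^2\le D_n^2-\beta_n$.

To estimate $D_n$, take $q_0=z=P_Zx_n$, and let $q_k$ be the projection of $v_{n,k}$ onto $z+B_k$. Then $q\in\hat Z$ and
$$\|v_{n,k}-q_k\|\le\|d_{n,k}\|+\|y_n-z\|\le\|d_{n,k}\|+\|x_n-z\|.$$
Consequently,
$$D_n^2\le2\|x_n-z\|^2+2\sum_kw_k\|d_{n,k}\|^2\le4\kappa^2\beta_n .$$
So $D_{n+1}^2\le(1-1/(4\kappa^2))D_n^2$. Finally, $D_1^2\le3\delta^2/2$, and (4.5) implies $\|x_n-x_0\|\le2D_n$. □

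For the weights and radii suggested in Section 2, part (c) bounds the number of jumps of size $\varepsilon$ by $O(\delta^2\varepsilon^{-2}\log^2(1/\varepsilon))$ as $\varepsilon\to0$. The bound is independent of the mappings, their order and the dimension. Part (d) has no analogue for Halpern's method, which does not converge geometrically even for a constant mapping whose value differs from the anchor.

For a finite family on a separable Hilbert space, a different choice of the convex set reduces the memory to one auxiliary vector. We identify the space with $\ell^2$, and take absolute values, signs, positive parts and products coordinatewise.

**Theorem 4.2.** *Let $T_1,\dots,T_N$ be firmly nonexpansive mappings of $\ell^2$ with a common fixed point, and let $i:\mathbb N\to\{1,\dots,N\}$ take every value infinitely often. Let $x_1\in\ell^2$, $b_1=|x_1|$, and*
$$y_n=T_{i(n)}x_n,\qquad e_n=\tfrac12(|y_n|-b_n)_+,$$
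$$x_{n+1}=y_n-e_n\operatorname{sgn}y_n,\qquad b_{n+1}=b_n+e_n .$$
*Then $\{x_n\}$ converges strongly to a common fixed point.*

*Proof.* Since $b_n\ge0$, the pair $(x_{n+1},b_{n+1})$ is the metric projection of $(y_n,b_n)$ onto the cone
$$\Gamma=\{(u,b)\in\ell^2\times\ell^2:|u|\le b\}.$$
Thus, whenever $(z,b)\in\Gamma$ and $T_{i(n)}z=z$,
$$\|(x_{n+1},b_{n+1})-(z,b)\|^2\le\|(x_n,b_n)-(z,b)\|^2-\|x_n-y_n\|^2.\tag{4.6}$$
Take a common fixed point $z$ and $b=|z|$. We find that $x_n-y_n\to0$ and that $\{b_n\}$ is bounded. Being coordinatewise nondecreasing, $\{b_n\}$ converges in norm to some $b_\infty$. The set $\{u:|u|\le b_\infty\}$ is compact and contains every $x_n$. So $\{x_n\}$ has a norm cluster point $x_0$, and $(x_0,b_\infty)\in\Gamma$.

The rest is the usual compactness argument for unrestricted products; compare [8]. Suppose that $I_0=\{j:T_jx_0\ne x_0\}$ is nonempty. As $I_0$ is finite, there is $\eta>0$ such that $\|u-T_ju\|\ge\eta$ for $j\in I_0$ and $\|u-x_0\|\le\eta$. Choose $n_0$ such that $\|x_n-y_n\|<\eta$ for all $n\ge n_0$ and $(x_{n_0},b_{n_0})$ is within $\eta$ of $(x_0,b_\infty)$.

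By induction and (4.6), for every $n\ge n_0$ the pair $(x_n,b_n)$ is within $\eta$ of $(x_0,b_\infty)$ and $i(n)\notin I_0$. This contradicts the assumption on $i$. Hence $x_0$ is a common fixed point. By (4.6), the distance from $(x_n,b_n)$ to $(x_0,b_\infty)$ is nonincreasing. It tends to $0$ along a subsequence, and therefore along the whole sequence. □

The next theorem shows that no such reduction is possible for countable families of projections in the plane. It concerns every lifting with the properties in Theorem 4.1(a) and (b). Our lifting is the case $K=\hat H$ with $H=\mathbb R^2$, $Qu=u_0$ and $\Gamma=G$.

**Theorem 4.3.** *Let $K$ be a Hilbert space, $Q:K\to\mathbb R^2$ a bounded linear mapping, and $\Gamma\subset K$ a closed convex set with $Q(\Gamma)=\mathbb R^2$. For each line $D\subset\mathbb R^2$, let $S_D:K\to K$ be nonexpansive with $F(S_D)=\Gamma\cap Q^{-1}D$. Suppose that $\{S_{D_n}\cdots S_{D_1}a\}$ converges in norm whenever $a\in K$, the lines $D_n$ have a common point, and each of them occurs infinitely often.*

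*Then $\Gamma$ has empty interior relative to its closed affine hull. In particular, $K$ is infinite-dimensional and $\Gamma$ is not an affine subspace.*

*Proof.* Suppose that $\Gamma$ has a relative interior point. After translating both spaces, we may assume that it is $0$. Let $M$ be the closed span of $\Gamma$, and choose $c>0$ such that $\Gamma$ contains the closed ball of $M$ with center $0$ and radius $2c$.

The orthogonal complement $N$ of $M\cap\ker Q$ in $M$ has dimension two. Take an orthonormal basis $e_1,e_2$ of $N$ and put
$$e(\theta)=e_1\cos\theta+e_2\sin\theta,\qquad M_\theta=(M\cap\ker Q)\oplus\mathbb Re(\theta).$$
Write $S_\theta$ for the mapping associated with the line $\mathbb RQe(\theta)$, so that $F(S_\theta)=\Gamma\cap M_\theta$. By hypothesis, $R_\theta a=\lim_nS_\theta^na$ exists, and it belongs to $F(S_\theta)$.

Let $a\in N$ with $\|a\|\le c$, and let $b=\langle a,e(\theta)\rangle e(\theta)$ be its projection onto $M_\theta$. We claim that
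$$\|R_\theta a-b\|\le\frac{\|a-b\|^2}{2c}.\tag{4.7}$$
If $\tau=\|R_\theta a-b\|>0$, put $q=b-c(R_\theta a-b)/\tau$. Then $q\in M_\theta$ and $\|q\|\le2c$, so $S_\theta q=q$. Therefore
$$(\tau+c)^2=\|R_\theta a-q\|^2\le\|a-q\|^2=\|a-b\|^2+c^2,$$
which proves (4.7).

Let $h_1,h_2,\dots$ consist of successive blocks indexed by $m=2,3,\dots$, where block $m$ has $2^m$ terms equal to $2^{-m}\pi$. Put $\theta_0=0$ and $\theta_l=h_1+\dots+h_l$. Then
$$\sum_lh_l^2=\frac{\pi^2}2,\qquad\gamma:=\prod_l\cos h_l>0 .$$
Each line $\mathbb RQe(\theta_l)$ recurs in every later block. Put
$$\eta=c\gamma/\pi^2,\qquad b_l=\eta\Big(\prod_{j\le l}\cos h_j\Big)e(\theta_l)\quad(l\ge0).$$
The point $b_l$ is the projection of $b_{l-1}$ onto $M_{\theta_l}$, and $\|b_l-b_{l-1}\|\le\eta h_l$. By (4.7), there are integers $n_l\ge1$ with
$$\|S_{\theta_l}^{n_l}b_{l-1}-b_l\|\le\eta^2h_l^2/c .$$
Set $a_0=b_0$ and $a_l=S_{\theta_l}^{n_l}a_{l-1}$. By nonexpansiveness,
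$$\|a_l-b_l\|\le\frac{\eta^2\pi^2}{2c}=\frac{\eta\gamma}2 .$$
At the ends of successive blocks, $b_l$ is alternately a negative and a positive multiple of $e_1$, of norm at least $\eta\gamma$. Hence $\{a_l\}$ is not Cauchy, contrary to the hypothesis. □

## 5. Applications

### 5.1. Operators without a common zero

Let $\{A_j:j\in I\}$ be a countable family of maximal monotone operators on a separable Hilbert space $H$. Let $p_j>0$ and $\sum_jp_j=1$. Define the mean operator by
$$Au=\Big\{\sum_jp_ju_j^*:\ u_j^*\in A_ju,\ \sum_jp_j\|u_j^*\|<\infty\Big\}.$$
Bianchi [7] proved that weighted averages of the stochastic proximal point iterates converge weakly, almost surely, to a zero of $A$. With the step sizes below, the uncorrected iterates themselves diverge already for a single rotation of the plane through a right angle. The hysteresis step removes the need for averaging and gives strong convergence.

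**Theorem 5.1.** *Suppose that $A$ is maximal monotone, and that there are $z\in H$ and $z_j^*\in A_jz$ with*
$$\sum_jp_jz_j^*=0,\qquad\sigma^2=\sum_jp_j\|z_j^*\|^2<\infty .$$
*Let the indices $i(n)$ be independent with distribution $(p_j)$. Let $\rho_n>0$ satisfy $\sum_n\rho_n=\infty$ and $\sum_n\rho_n^2<\infty$. Starting from $x_1\in H$ and $v_{1,k}=x_1$, put*
$$y_n=(\mathrm{Id}+\rho_nA_{i(n)})^{-1}x_n$$
*and define $x_{n+1}$ by* (H). *Then, almost surely, $\{x_n\}$ converges strongly to a zero of $A$.*

*Proof.* Since $z=(\mathrm{Id}+\rho_nA_j)^{-1}(z+\rho_nz_j^*)$, we have $\|y_n-z\|\le\|x_n-z-\rho_nz_{i(n)}^*\|$. The index $i(n)$ is independent of $x_n$, so
$$\mathbb E\|y_n-z\|^2\le\mathbb E\|x_n-z\|^2+\sigma^2\rho_n^2 .$$
By induction and (4.2), all these expectations are finite. Summing (4.2) gives
$$\mathbb E\sum_n\sum_kw_k\Big(2r_k\|d_{n,k}\|+\frac12\|d_{n,k}\|^2\Big)\le L_1(z)+\sigma^2\sum_n\rho_n^2<\infty .$$
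Thus, almost surely, each $\{v_{n,k}\}_n$ converges and, by (4.1), $x_{n+1}-y_n\to0$. Since $\|y_n-v_{n+1,k}\|\le r_k$ for large $n$, the sequences $\{x_n\}$ and $\{y_n\}$ converge almost surely to a common limit $x_0$.

Fix $u$ and $u^*=\sum_jp_ju_j^*\in Au$, and put $\xi_n=u_{i(n)}^*$. Monotonicity of $A_{i(n)}$ and (4.2) give
$$
\begin{aligned}
2\rho_n\langle\xi_n,y_n-u\rangle&\le2\langle x_n-y_n,y_n-u\rangle\\
&\le\|x_n-u\|^2-\|y_n-u\|^2\le L_n(u)-L_{n+1}(u).
\end{aligned}
$$
With $s_N=\sum_{n\le N}\rho_n$, it follows that
$$\frac1{s_N}\sum_{n\le N}\rho_n\langle\xi_n,y_n-u\rangle\le\frac{L_1(u)}{2s_N}.\tag{5.1}$$

For independent, identically distributed, integrable random variables $\zeta_n$ in a separable Hilbert space, $s_N^{-1}\sum_{n\le N}\rho_n\zeta_n$ converges to $\mathbb E\zeta_1$ in $L^1$. Indeed, for square-integrable variables the variance is at most $s_N^{-2}\,\mathbb E\|\zeta_1\|^2\sum_n\rho_n^2$, and the general case follows by truncation.

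Apply this to $\xi_n$ and to $\|\xi_n\|$, and pass to a subsequence of $N$ along which both averages converge almost surely. Since $y_n\to x_0$, along this subsequence we have
$$s_N^{-1}\sum_{n\le N}\rho_n\|\xi_n\|\|y_n-x_0\|\to0\quad\text{almost surely}.$$
Hence (5.1) yields $\langle u^*,x_0-u\rangle\le0$ almost surely.

The graph of $A$ has a countable dense subset. So, almost surely, this inequality holds for all $(u,u^*)$ in the graph at once. By maximality, $0\in Ax_0$. □

### 5.2. An infinite system of equilibrium problems

Let $E$ be as in (K), and let $C\subset E$ be nonempty, closed and convex. Consider functions $f:C\times C\to\mathbb R$ such that, for all $x,y,u\in C$:

1. $f(x,x)=0$;
2. $f(x,y)+f(y,x)\le0$;
3. $f(x,\cdot)$ is convex and lower semicontinuous;
4. $\limsup_{t\downarrow0}f(tu+(1-t)x,y)\le f(x,y)$.

Write $EP(f)=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\}$. By [3], there is a maximal monotone operator $A_f$ with $A_f^{-1}0=EP(f)$. Its resolvent $(J+\rho A_f)^{-1}Jx$ is the unique $s\in C$ satisfying
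$$f(s,y)+\frac1\rho\langle y-s,Js-Jx\rangle\ge0\qquad(y\in C).$$
Denote this point by $F^f_\rho x$.

**Theorem 5.2.** *Let $\{f_j:j\in I\}$ be a countable family of functions satisfying conditions 1–4, with $\bigcap_jEP(f_j)\ne\emptyset$. Let $E$, $\{\alpha_n\}$, $\{\rho_n\}$ and $i$ be as in* (K). *Starting from $x_1\in E$ and $v_{1,k}=x_1$, put*
$$y_n=J^*\big(\alpha_nJx_n+(1-\alpha_n)JF^{f_{i(n)}}_{\rho_n}x_n\big),\qquad(x_{n+1},v_{n+1})=\Pi_{G_{m_n}}(y_n,v_n).$$
*Then $\{x_n\}$ converges strongly to a point of $\bigcap_jEP(f_j)$. If $E$ is uniformly smooth, the projection may be replaced by the explicit step of Theorem 3.4.*

*Proof.* Apply Theorems 3.1 and 3.4 to the operators $A_{f_j}$. □
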